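# On the Optimal Undetected Error Exponent of Sparse Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest undetected error probability of an $m\times n$ binary matrix with at most $km$ ones, on a binary symmetric channel with crossover probability $\epsilon<1/2$. The rate $R=1-m/n$ is fixed, and $k$ and $d=(1-R)k$ are integers with $3\le d<k$. Gallager's regular ensemble is shown to attain the optimal exponent among all such matrices in two cases: (i) $\epsilon$ exceeds the first linear programming bound on the relative distance at rate $R$, and $k$ is a sufficiently large constant; (ii) $\epsilon\ge 1-2^{-(1-R)}$, with no further condition on the degrees. In case (i), the loss in the exponent relative to dense matrices is asymptotic to $(1-R)(1-2\epsilon)^k$ nats as $k\to\infty$. The average over the Bernoulli ensemble loses at least $(1-R)\ln(1+e^{-2k\epsilon})$. The main tool is a Bethe-type lower bound, for large $k$, on the low-weight part of the dual weight enumerator of every such matrix.

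## I. Introduction

Error detection with a parity check matrix costs about one operation per nonzero entry, so sparse matrices are attractive. Wadayama [1] derived the exponent of the average undetected error probability for the *Bernoulli ensemble*, whose entries are independent and equal to 1 with probability $k/n$. He observed that it is close to the exponent of dense random matrices for large crossover probability $\epsilon$, and much worse for small $\epsilon$. This leaves open how much of the loss is forced by sparsity, and how much is due to the ensemble.

Without a density constraint, lower bounds on the undetected error probability were developed by Levenshtein [3] and by Ashikhmin and Barg [4]. Dense random matrices are known to have the optimal exponent when $\epsilon$ exceeds the linear programming bound [5] on the relative distance. These lower bounds do not depend on the number of ones. Converses that do depend on it are known for the decoding error probability [2], [6] and for the minimum distance [7], [8]. The latter two papers also combine linear programming with sparse dual words.

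The closest earlier tool is the Bethe lower bound on weight enumerators stated by Ruozzi [9]. It concerns a fixed Tanner graph, and it includes the zero codeword. That word is not an error, but it has probability $(1-\epsilon)^n$. When $\epsilon<1-2^{-(1-R)}$ and $k$ is large, this is exponentially larger than the probability to be bounded. The relevant value is then a local maximum of the Bethe functional, and a bound by the global maximum says nothing about it.

In this paper, the optimal exponent is determined over all matrices with a given number of ones, with no assumption on their degree distribution, cycles or rank. The main result, Theorem 1, covers large constant $k$ and all $\epsilon$ above the first linear programming bound. It includes the regime just described, which we treat by proving a Bethe bound for the local maximum. Theorem 2 covers all integer degrees $3\le d<k$ when $\epsilon\ge1-2^{-(1-R)}$. To our knowledge, the optimal exponent at bounded density was not previously known in either range.

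## II. Optimal error exponent

### A. Notation

Logarithms are natural, $h$ is the binary entropy function, $D(\cdot\|\cdot)$ is the binary divergence, and $|x|$ is the Hamming weight. We assume $0<\epsilon<1/2$ and put
$$t=1-2\epsilon,\qquad \lambda=\frac{\epsilon}{1-\epsilon},\qquad x^*=\frac{1-x}{1+x}.$$
The map $x\mapsto x^*$ is a decreasing involution of $[0,1]$, and $\lambda=t^*$.

Let $3\le d<k$ be integers, and let $\rho=1-R=d/k$. The length $n$ is a multiple of $k$, and $m=\rho n$. We write $\mathcal S_{m,n,k}$ for the set of all binary $m\times n$ matrices with at most $km=dn$ ones.

For a matrix $H$ with kernel $C(H)$, the undetected error probability is
$$P_U(H)=\sum_{x\in C(H)\setminus\{0\}}\epsilon^{|x|}(1-\epsilon)^{n-|x|}.$$
Define
$$Z(H)=\sum_{u\in F_2^m}t^{|uH|},\qquad Z_\beta(H)=\sum_{u:\,|uH|\le\beta n}t^{|uH|}.$$
The MacWilliams identity gives
$$P_U(H)+(1-\epsilon)^n=2^{-m}Z(H).\tag{1}$$

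The Gilbert–Varshamov distance $\delta_{GV}$ and the first linear programming distance $\delta_{LP}\ge\delta_{GV}$ are the numbers in $(0,1/2)$ defined by
$$h(\delta_{GV})=\rho\ln2,\qquad h\Big(\tfrac12-\sqrt{\delta_{LP}(1-\delta_{LP})}\Big)=R\ln2 .$$

### B. Gallager ensemble

A matrix of the Gallager ensemble consists of $d$ independent uniform column permutations of a block with $n/k$ disjoint rows of weight $k$. It belongs to $\mathcal S_{m,n,k}$. Let
$$f(\ell)=(1-d)h(\ell)+\rho\inf_{v>0}\Big[\ln\frac{(1+v)^k+(1-v)^k}{2}-k\ell\ln v\Big].\tag{2}$$
We use the following facts from [2, Ch. 2]. For the shape of $f$, see also [10, Theorem 5.6 and Remark 5.7].

- The average number of codewords of weight $w$ is at most $e^{nf(w/n)+o(n)}$, uniformly in $w$.
- The function $f$ has one zero $\delta_{d,k}$ in $(0,1/2)$. It is negative on $(0,\delta_{d,k})$ and positive on $(\delta_{d,k},1/2]$.
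- With probability tending to 1, the minimum distance is at least $(\delta_{d,k}-o(1))n$.
- For fixed $R$, $\delta_{d,k}\to\delta_{GV}$ as $k\to\infty$.

**Definition 1.** Put $G(\ell)=f(\ell)+\ell\ln\epsilon+(1-\ell)\ln(1-\epsilon)$ and
$$T_{d,k}=\max_{\delta_{d,k}\le\ell\le1/2}G(\ell).$$

For $0<\ell<1/2$, the infimum in (2) is attained at some $v<1$. Dropping $(1-v)^k$ gives the first inequality below, and the choice $v=\ell/(1-\ell)$ gives the second, which also holds at $\ell=1/2$:
$$0<G(\ell)+\rho\ln2+D(\ell\|\epsilon)\le\rho\ln\big(1+(1-2\ell)^k\big).\tag{3}$$

**Lemma 1.** With probability tending to 1, a Gallager matrix satisfies $P_U(H)\le e^{nT_{d,k}+o(n)}$.

(Proof) Replacing $v$ by $1/v$ shows that $f(\ell)\le f(1-\ell)$ for $\ell\ge1/2$. For such $\ell$, we have $G(\ell)\le G(1-\ell)\le T_{d,k}$ if $1-\ell\ge\delta_{d,k}$. Otherwise $f(\ell)\le0$, and $G(\ell)\le G(1/2)\le T_{d,k}$. Thus the weights above $(\delta_{d,k}-o(1))n$ contribute at most $e^{nT_{d,k}+o(n)}$ on average. Apply Markov's inequality and the minimum distance property. □

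### C. Error exponent of the best matrix

The next two theorems show that Lemma 1 cannot be improved in the stated ranges.

**Theorem 1.** Fix a rational $R\in(0,1)$ and $\delta_{LP}<\epsilon<1/2$. There is $k_0=k_0(R,\epsilon)$ such that, for every integer $k\ge k_0$ for which $d=(1-R)k$ is an integer,
$$\lim_{n\to\infty}\frac1n\ln\min_{H\in\mathcal S_{m,n,k}}P_U(H)=T_{d,k}.\tag{4}$$
Moreover, as $k\to\infty$,
$$T_{d,k}=-(1-R)\ln2+(1+o(1))(1-R)(1-2\epsilon)^k.\tag{5}$$
(Proof) See Section IV. □

**Theorem 2.** For all integers $3\le d<k$, all $0<\epsilon<1/2$ and every $H\in\mathcal S_{m,n,k}$,
$$P_U(H)\ge e^{nT_{d,k}}-(1-\epsilon)^n .$$
Hence (4) holds whenever $T_{d,k}>\ln(1-\epsilon)$. This condition is satisfied if $\epsilon\ge1-2^{-(1-R)}$.

(Proof) See Section III. □

**Example 1.** Taking normalized weights $\ell\to0$ and $\ell=\epsilon$ in [1, Theorem 1] shows that the exponent of the Bernoulli ensemble is at least
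$$\max\big\{\ln(1-\epsilon),\ -\rho\ln2+\rho\ln(1+e^{-2k\epsilon})\big\}.$$
Let $R=1/2$, so that $\delta_{LP}\approx0.187$ and $1-2^{-\rho}\approx0.293$.

At $\epsilon=0.2$, the Bernoulli exponent is at least $\ln0.8\approx-0.223$ for every $k$, while the optimum tends to $-0.347$. At $\epsilon=0.4$, the optimal loss decays like $0.2^k$, and the Bernoulli loss no faster than $0.449^k$. So about half as many ones suffice for the same small loss, and no matrix does better. □

**Remark 1.** We do not compute $k_0$. We also do not determine the optimum for $\epsilon\le\delta_{LP}$. At rates above about $0.305$, the known range for dense matrices is somewhat larger than ours, because it uses the second bound of [5]. □

## III. Lower bound from the dual weight enumerator

### A. Contribution of a column

Fix $p\in(0,1/2)$, and put $c=p/(1-p)$. We repeatedly use the fact that $\ln(1+x)-p\ln x$ has minimum $h(p)$, attained at $x=c$.

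For a column of weight $j\ge1$, define
$$\Psi_j(x)=\sum_{s\in F_2^j}x^{|s|}t^{|s|\bmod2}=(1-\epsilon)(1+x)^j+\epsilon(1-x)^j,$$
$$\Gamma_j=\min_{x>0}\,[\ln\Psi_j(x)-jp\ln x]-jh(p),$$
and let $\Gamma_0=0$. The minimizer $x_j$ is the unique point for which the distribution
$$b_j(s)=x_j^{|s|}\,t^{|s|\bmod2}/\Psi_j(x_j)$$
has all marginals equal to $p$. Equivalently, it solves
$$x\,\big(\lambda (x^*)^{j-1}\big)^*=c.\tag{6}$$
The left side is the odds of one coordinate. It increases with $x$ and lies in $[tx,x]$ for $x\le1$. Therefore
$$c\le x_j\le c/t\le\sqrt c\qquad\text{if }c\le t^2.\tag{7}$$

**Lemma 2.** If $c\le t^2$, there are $\sigma,\tau\ge0$ such that $\Gamma_j\ge-\tau-\sigma j$ for all $j\ge0$, with equality at $j=d$.

(Proof) Write $x=\tanh(\theta/2)$, so that $x^*=e^{-\theta}$, and let $\theta_j$ correspond to $x_j$. Then $\Gamma_j=\alpha(j\theta_j)+j\gamma(\theta_j)$, where
$$\alpha(s)=\ln(1-\epsilon+\epsilon e^{-s}),\qquad\gamma(\theta)=\ln(1+x)-p\ln x-h(p).$$
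The function $\alpha$ is convex and decreasing. Also
$$\gamma'(\theta)=\frac{1-x}2-\frac{p(1-x^2)}{2x},\qquad\frac{d\gamma'}{dx}=\frac{p-(1-p)x^2}{2x^2}.$$
So $\gamma$ is convex on the range $x\le\sqrt c$, which contains $c$ and every $x_j$ by (7).

Stationarity gives $\gamma'(\theta_d)=-\alpha'(d\theta_d)=:\kappa>0$. Bounding $\alpha$ and $\gamma$ by their tangents at $d\theta_d$ and $\theta_d$, we obtain
$$\Gamma_j\ge\Gamma_d-\sigma(j-d),\qquad\sigma=\kappa\theta_d-\gamma(\theta_d).$$
This includes $j=0$, since $\alpha(0)=0$. Hence $\tau=-\Gamma_d-\sigma d\ge0$. Evaluating the tangent of $\gamma$ at $x=c$, where $\gamma=0$, gives $\sigma\ge0$. □

The next lemma identifies the value of $p$ that corresponds to the Gallager ensemble.

**Lemma 3.** Suppose that $T_{d,k}=G(\ell)$ with $\delta_{d,k}<\ell\le1/2$. Let $v$ attain the infimum in (2), put $z=v^*$, and choose $p$ so that $c=z^k$. Then $z\le1-2\ell$, $c\le t^2$, and
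$$z^*=\lambda\big((z^{k-1})^*\big)^{d-1},\qquad T_{d,k}=-\rho\ln2+\rho h(p)+\Gamma_d.\tag{8}$$

(Proof) Put $x=z^{k-1}$ and $y=x^*$. The minimizer in (2) is characterized by $\ell/(1-\ell)=vy$, which gives $z\le1-2\ell$. Differentiation gives $G'(\ell)=\ln(\lambda y^{d-1}/v)$. As $G'(1/2)=\ln\lambda<0$, the maximum is interior, and so $v=\lambda y^{d-1}$. This is the first equation of (8). It shows that $x$ solves (6) for $j=d$.

Using $h(p)=\ln(1+c)-p\ln c$ and $(d-\rho)\ln c=d\ln x$, we get
$$\rho h(p)+\Gamma_d=\ln\Psi_d(x)-(d-\rho)\ln(1+c).$$
Using $h(\ell)=\ln(1+vy)-\ell\ln(vy)$, we get
$$G(\ell)=\ln[(1-\epsilon)(1+vy)]+d\ln\frac{1+v}{1+vy}+\rho\ln\frac{1+c}2 .$$
Since $(1+v)/(1+vy)=(1+x)/(1+c)$ and $(1-\epsilon)(1+vy)(1+x)^d=\Psi_d(x)$, the second equation of (8) follows.

It remains to prove $c\le t^2$. Write $z=e^{-\theta}$ and $K=k-1\ge3$. Then $v=\tanh(\theta/2)$, $y=\tanh(K\theta/2)$, and $\ell$ increases with $\theta$. The condition $G''(\ell)\le0$ reads
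$$\sinh K\theta\ge(d-1)K\sinh\theta .$$
In particular, $\sinh K\theta\ge2K\theta$. Hence $K\theta\ge2.1$ and $K\tanh(\theta/2)\ge3\tanh0.35>1$. Also $-\ln y=\int_{K\theta}^\infty ds/\sinh s\le1/\sinh K\theta$. Consequently
$$\ln\frac\lambda v\le\frac{d-1}{\sinh K\theta}\le\frac1{K\sinh\theta}\le\frac1{1+\cosh\theta}\le\ln\Big(1+\frac1{\cosh\theta}\Big)=\ln\frac{\tanh\theta}{v}.$$
Thus $\lambda\le\tanh\theta=(z^2)^*$, that is, $z^2\le t$. Therefore $c\le z^4\le t^2$. □

### B. Bethe bound

For a matrix $H$ with $m$ rows and column weights $d_i$, let
$$B(H)=mh(p)+\sum_i\Gamma_{d_i}.$$
The following lemma is a case of the bound stated in [9, Section 5.4]. We prove it by removing one edge at a time, in the spirit of [11].

**Lemma 4.** Every binary matrix satisfies $\ln Z(H)\ge B(H)$.

(Proof) Consider a sum $\sum_{s\in\mathcal C}\prod_ew_e^{s_e}$, where $\mathcal C$ is a binary linear code and all weights lie in $(0,1]$. Fix two coordinates, and let $F_{ab}$ be the part of the sum in which they equal $a$ and $b$. Parity constraints are limits of ferromagnetic couplings, so Griffiths' inequalities [12] give
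$$F_{01},F_{10}\le F_{00},\qquad F_{01}F_{10}\le F_{00}F_{11}.$$
Put $y=\max\{c,F_{10}/F_{00}\}$ and $x=c/y$. Both lie in $(0,1]$, and
$$(1+c)(F_{00}+F_{11})-(F_{00}+xF_{10}+yF_{01}+cF_{11})\ge F_{00}\Big(y-\frac{F_{10}}{F_{00}}\Big)\Big(x-\frac{F_{01}}{F_{00}}\Big)\ge0 .$$
The last step holds because either $y=F_{10}/F_{00}$ or $x=1$. So we may drop a constraint equating two coordinates, give them suitable weights with product $c$, and divide by $1+c$, without increasing the sum.

Now $Z(H)$ is a sum of this type. Give each edge $(a,i)$ of the Tanner graph a row-side bit equal to $u_a$, and a column-side bit constrained to equal it. The parity of the column-side bits of each column is a further coordinate, with weight $t$. Drop the edge constraints one at a time. We obtain weights with $x_{ai}y_{ai}=c$ such that
$$Z(H)\ge\prod_{(a,i)}\frac1{1+c}\ \prod_a\Big(1+\prod_iy_{ai}\Big)\ \prod_i\sum_{s\in F_2^{d_i}}t^{|s|\bmod2}\prod_ax_{ai}^{s_a}.$$
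The factor of row $a$ is at least $e^{h(p)}\prod_iy_{ai}^p$. By Jensen's inequality with respect to $b_{d_i}$, the factor of column $i$ is at least $e^{\Gamma_{d_i}+d_ih(p)}\prod_ax_{ai}^p$. Each edge then contributes $e^{h(p)}c^p/(1+c)=1$. □

**Remark 2.** We gave a separate proof because the rank inequality for covers in [9, Lemma 5.5] does not hold as stated. The matrix with rows $110,111,011$ is invertible over $F_2$. Replace its $(1,2)$ and $(2,3)$ entries by $X$ and $X^2$, where $X$ is a cyclic permutation matrix of order 3, and its other ones by $I$. The resulting cover is singular, since $I+X+X^2$ is singular. □

### C. Proof of Theorem 2

The inequality is trivial unless $T_{d,k}>\ln(1-\epsilon)$. In that case Lemma 3 applies, since $G(\delta_{d,k})<\ln(1-\epsilon)$. Lemmas 4, 2 and 3 give
$$\ln Z(H)\ge mh(p)-\tau n-\sigma dn=mh(p)+n\Gamma_d=nT_{d,k}+m\ln2 .$$
Now (1) gives the inequality, and Lemma 1 gives (4).

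If $\epsilon\ge1-2^{-\rho}$, then $h(\epsilon)\ge-\ln(1-\epsilon)\ge\rho\ln2$. By (3), $f(\epsilon)>0$, so $\epsilon>\delta_{d,k}$. Hence $T_{d,k}\ge G(\epsilon)>-\rho\ln2\ge\ln(1-\epsilon)$. □

## IV. Lower bound from low-weight dual words

### A. Restricted Bethe bound

By (1), every matrix has $Z(H)\ge2^m(1-\epsilon)^n$. Below the threshold of Theorem 2, this is already stronger than the bound of Section III. The next theorem shows that the low-weight terms alone attain the Bethe value, even when they form an exponentially small part of $Z(H)$.

**Theorem 3.** Fix $R$ and $0<\epsilon<1/2$. Let $p=p_k$ satisfy $p=(1+o(1))t^k$ as $k\to\infty$ with $d=\rho k$ an integer. For each sufficiently large $k$, every $H\in\mathcal S_{m,n,k}$ satisfies
$$\ln Z_{\sqrt p}(H)\ge mh(p)+n\Gamma_d-O(1),$$
where the last term is bounded uniformly in $n$ and $H$.

(Proof) See Appendix. □

### B. Removing the zero codeword

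We transfer Theorem 3 to $P_U$ with a test function of the form used for the first linear programming bound [5], [13]. Its radius is chosen to reproduce the coefficient $t^{|uH|}$ without exponential loss.

**Lemma 5.** If $\epsilon>\delta_{LP}$, there is $\beta=\beta(R,\epsilon)>0$ such that, for all large $n$, every $m\times n$ matrix satisfies
$$P_U(H)\ge2^{-m}e^{-O(\sqrt n)}Z_\beta(H).$$

(Proof) Put $r=\frac12-\sqrt{\epsilon(1-\epsilon)}$. Then $2\sqrt{r(1-r)}=t$ and $h(r)<R\ln2$. Choose $\beta>0$ with $r+\beta<1/2$ and $h(r+\beta)<R\ln2$.

Some weight $w\le\beta n$ contributes at least $Z_\beta(H)/(n+1)$ to $Z_\beta(H)$. Let
$$j=\lfloor w/2\rfloor+\lfloor r(n-w)\rfloor,\qquad L=\lceil\sqrt n\rceil ,$$
so that $rn-2\le j\le(r+\beta/2)n$. Put $s_i=\cos\frac{\pi(i-j)}{2L}$ for $|i-j|<L$, and $s_i=0$ otherwise. On $F_2^n$, define
$$g(z)=r^{|z|/2}(1-r)^{(n-|z|)/2},\qquad\phi(z)=\kappa\,s_{|z|}\binom n{|z|}^{-1/2},$$
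with $\kappa$ chosen so that $\phi=g$ at weight $j$. On the support of $\phi$, both $g$ and $\binom ni$ change by bounded factors between adjacent weights. Hence $\phi\le e^{O(\sqrt n)}g$ everywhere, and $\phi/g$ is bounded below at weight $j+1$.

Let $A$ be the adjacency operator of the Hamming cube. At a weight $i$ in the support,
$$A\phi=\kappa\binom ni^{-1/2}\Big[\sqrt{i(n-i+1)}\,s_{i-1}+\sqrt{(i+1)(n-i)}\,s_{i+1}\Big]\ge(tn-O(\sqrt n))\,\phi .$$
Off the support, $A\phi\ge0$. Thus $(A-n+2J)\phi\ge\phi$ for some $J=\epsilon n+O(\sqrt n)$. Define
$$\hat\phi(x)=2^{-n/2}\sum_z\phi(z)(-1)^{x\cdot z},\qquad F(x)=2(J-|x|)\hat\phi(x)^2,\qquad\Phi(y)=\sum_z\phi(z)\phi(z+y).$$
The transform of $A\phi$ is $(n-2|x|)\hat\phi$, so $\sum_xF(x)(-1)^{x\cdot y}\ge\Phi(y)\ge0$ for all $y$. It follows that
$$\sum_{x\in C(H)}F(x)\ge2^{-m}\sum_u\Phi(uH).\tag{9}$$

We need three estimates.

*The zero word.* The support of $\phi$ has at most $e^{nh(r+\beta)}$ points. By the Cauchy–Schwarz inequality, for large $n$,
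$$F(0)\le2J\,2^{-n}e^{nh(r+\beta)}\Phi(0)\le2^{-m-1}\Phi(0).$$
So deleting $x=0$ from (9) costs at most half of its right side.

*Dual words of weight $w$.* If $|y|=w$, then $g(z)g(z+y)=t^wP(z)$. Here $P$ is uniform on the support of $y$ and Bernoulli($r$) elsewhere. With $P$-probability $\Omega(1/n)$, the two parts of $z$ have weights $\lfloor w/2\rfloor$ and $\lfloor r(n-w)\rfloor$. Then $|z|=j$ and $|z+y|\in\{j,j+1\}$. Hence $\Phi(y)\ge\Omega(1/n)\,t^w$.

*Pointwise comparison.* The sum $\sum_{|z|=i}g(z)(-1)^{x\cdot z}$ is the coefficient of $\zeta^i$ in
$$(\sqrt{1-r}+\sqrt r\,\zeta)^{n-|x|}(\sqrt{1-r}-\sqrt r\,\zeta)^{|x|}.$$
On the unit circle, $|\sqrt{1-r}\pm\sqrt r\,\zeta|^2=1\pm t\,\mathrm{Re}\,\zeta$. Cauchy's estimate, summed over $i$, gives
$$\hat\phi(x)^2\le e^{O(\sqrt n)}\max_{\epsilon\le q\le1-\epsilon}q^{|x|}(1-q)^{n-|x|}.$$
For $|x|\le\epsilon n$, the maximum is at $q=\epsilon$. For $\epsilon n<|x|<J$, it exceeds that value by a factor of at most $e^{nD(|x|/n\|\epsilon)}=O(1)$. For $|x|\ge J$, we have $F(x)\le0$. Thus $F(x)\le e^{O(\sqrt n)}\epsilon^{|x|}(1-\epsilon)^{n-|x|}$ for all $x$.

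Substituting the three estimates into (9) proves the lemma. □

### C. Proof of Theorem 1

Let $k\to\infty$. Since $\delta_{d,k}\to\delta_{GV}<\epsilon$, eventually $\delta_{GV}/2\le\delta_{d,k}<\epsilon$. Let $\ell$ be a maximizer in Definition 1. From $G(\ell)\ge G(\epsilon)$ and (3),
$$D(\ell\|\epsilon)\le\rho(1-\delta_{GV})^k .$$
So $\ell\to\epsilon$, and Lemma 3 applies for large $k$.

As $z\le1-2\ell$, the number $z^{k-1}$ is exponentially small in $k$. The first equation of (8) then gives $z=t+O(kz^{k-1})$, and hence $p=(1+o(1))t^k$. For large $k$, Theorem 3 applies and $\sqrt p\le\beta$. Together with Lemma 5 and (8), it gives
$$\ln P_U(H)\ge-m\ln2+mh(p)+n\Gamma_d-O(\sqrt n)=nT_{d,k}-O(\sqrt n)$$
for every $H\in\mathcal S_{m,n,k}$. With Lemma 1, this proves (4).

Finally, expansion (10) of the Appendix gives
$$\rho h(p)+\Gamma_d=\rho p\big(1+\ln(t^k/p)\big)+o(p),$$
which proves (5). □

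## V. Appendix

We prove Theorem 3. Each column factor is split into a product part and a rare interacting part, as in the random-cluster representation [14]. The interacting columns form clusters, which are evaluated by a loop expansion [15]. The Bethe value is exact on trees. A single cycle gives a gain, and these gains pay for the clusters with several cycles.

Throughout, $k$ is large, so $p$ is exponentially small in $k$ and $c\le t^2$. The letter $C$ denotes constants that depend only on $R$ and $\epsilon$ and may change between occurrences. We write $\tilde O(X)$ for a quantity of absolute value at most $k^CX$.

### A. Preparation of the proof

*1) Expansions.* Let $1\le j\le6d$ and $\nu=t^{-2}-1$. By (6) and (7), $x_j=(c/t)(1+\tilde O(p))$. For any $x$ of this form, comparison of Taylor coefficients gives
$$\ln\Psi_j(x)=j\ln(1+tx)+\binom j2\nu p^2+\tilde O(p^3).$$
The minimum of $\ln(1+tx)-p\ln x-h(p)$ is $p\ln t$, attained at $x=c/t$. Therefore
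$$\Gamma_j=jp\ln t+\binom j2\nu p^2+\tilde O(p^3).\tag{10}$$
Lemma 2 gives $\sigma\ge\Gamma_d-\Gamma_{d+1}=-p\ln t-d\nu p^2+\tilde O(p^3)$. Since $h(p)=(1+o(1))kp\ln(1/t)$, we obtain
$$2k\sigma\ge h(p),\qquad\Gamma_j\ge-\sigma j\quad(3d\le j\le6d).\tag{11}$$

*2) Reduction to bounded degrees.* Delete the rows of $H$ of weight greater than $2k$, leaving $m'$ rows. Then split each column of weight greater than $6d$ into columns with disjoint supports and weights in $[3d,6d]$. Discard zero columns, and call the result $H'$.

The matrix $H'$ has at most $dn-2k(m-m')$ ones. Apply Lemma 2 to the at most $n$ unsplit columns, and (11) to the others. This gives
$$B(H')\ge m'h(p)-\tau n-\sigma\big(dn-2k(m-m')\big)\ge mh(p)+n\Gamma_d .$$
If $u\in F_2^{m'}$ is padded with zeros, then $|uH|\le|uH'|\le2k|u|$. It is therefore enough to prove
$$\ln\sum_{|u|\le\sqrt p\,n/(2k)}t^{|uH'|}\ge B(H')-O(1).\tag{12}$$

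We identify a set $K$ of columns of $H'$ with the subgraph of the Tanner graph formed by these columns, their edges, and the set $V(K)$ of rows they meet. Each column shares a row with at most $12k^2$ columns. So a connected set of $N$ columns meets at most $6kN$ rows, and at most $k^{CN}$ such sets meet a given row.

*3) Factorization.* Let $\pi$ be the Bernoulli($p$) product measure. For a column $i$ of weight $j$, let $s$ be the restriction of $u$ to its support, and define
$$\psi_i(u)=\frac{b_j(s)}{\pi(s)}=\frac{(x_j/c)^{|s|}\,t^{|s|\bmod2}}{\Psi_j(x_j)(1-p)^j}.$$
The logarithm of the denominator is $\Gamma_j-jp\ln(c/x_j)$. We also have $\pi(u_a)=e^{-h(p)}c^{u_a-p}$. Multiplying over rows and columns gives
$$t^{|uH'|}=e^{B(H')}\,\pi(u)\prod_i\psi_i(u)\,\exp\Big(\sum_a\xi_a(u_a-p)\Big),\tag{13}$$
where
$$\xi_a=-\ln c+\sum_{i:\,H'_{ai}=1}\ln(c/x_{d_i})=O(k).$$

By (10), the denominator of $\psi_i$ is $1+\tilde O(p^2)$. Thus
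$$\psi_i(0)=1+\tilde O(p^2),\qquad\psi_i(u)=t^{-2\lfloor|s|/2\rfloor}(1+\tilde O(p)).$$
Fix a constant $C_0\ge1$ such that $\eta=k^{C_0}p$ satisfies $\psi_i\ge1-\eta/2$ for all $i$. Define $g_i$ by
$$\psi_i=(1-\eta)+\eta g_i .$$
Then $g_i\ge1/2$ and $g_i(0)=1+\tilde O(p)$.

*4) Connected sets.* The functions $\chi_A=\prod_{a\in A}(u_a-p)/\sqrt{p(1-p)}$ are orthonormal under $\pi$. For a subset $A$ of the support of column $i$, put $\hat g_i(A)=E_\pi[g_i\chi_A]$.

Since $b_j$ has marginals $p$, we have $\hat g_i(\emptyset)=1$, and $\hat g_i(A)=0$ for $|A|=1$. Also
$$E_{b_j}[s_1s_2]=x_j^2\,\Psi_{j-2}(x_j)/\Psi_j(x_j)=(1+o(1))\,p^2/t^2,$$
with $\Psi_0=1$. So for $|A|=2$,
$$\hat g_i(A)=\varrho_i:=(1+o(1))\,\nu k^{-C_0}.$$
Finally, $\psi_i\le2t^{-|s|}$ implies, for nonempty $A$,
$$|\hat g_i(A)|\le3\eta^{-1}(2\sqrt p/t)^{|A|}.\tag{14}$$

Call a connected set $K$ *simple* if it has exactly one cycle, or if it has two columns and at least one cycle. Call it *complex* if it has a cycle and is not simple. Put $Y_K=E_\pi\prod_{i\in K}g_i$.

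**Lemma 6.** If $K$ is a tree, then $\pi\prod_{i\in K}g_i$ is a probability measure with marginals $p$. There is a constant $C_1>0$ such that, with $\Lambda=k^{-C_1}$, every simple $K$ satisfies $Y_K\ge1+\Lambda^{|K|}$.

(Proof) Expand each $g_i$ in the basis $\chi_A$. A term of the product corresponds to a set of edges of $K$. Its expectation vanishes if this set has a vertex of degree one.

If $K$ is a tree, only the empty set remains, so $Y_K=1$. After multiplication by $\chi_{\{a\}}$, every term has expectation zero, because a nonempty forest has at least two leaves. This gives the marginals.

If $K$ has exactly one cycle, then $Y_K=1+\prod\varrho_i$, with the product over the columns of the cycle. If $K=\{i,i'\}$ has a cycle, then (14), applied to the sets with $|A|\ge3$, gives
$$Y_K=\sum_A\hat g_i(A)\hat g_{i'}(A)\ge1+\varrho_i\varrho_{i'}-\tilde O(p).$$
In both cases $C_1=C_0+1$ suffices. □

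Call a simple set *balanced* if $\sum_{a\in V(K)}|\xi_a|\le\Lambda^{|K|}/4$, and *unbalanced* otherwise.

### B. Proof of Theorem 3

*1) A trial distribution.* Let $\omega$ contain each column independently with probability $\eta$. Its connected components are called *clusters*. Rows that meet no column of $\omega$ are called *free*. Define
$$W(\omega,u)=e^{B(H')}\Pr[\omega]\,\pi(u)\prod_{i\in\omega}g_i(u)\,\exp\Big(\sum_a\xi_a(u_a-p)\Big).$$
By (13), $\sum_\omega W(\omega,u)=t^{|uH'|}$.

Given $\omega$, we choose $u$ independently on the free rows and on the row sets of the clusters. If $\mu$ is the resulting joint law, then
$$E_\mu\ln(W/\mu)=B(H')+S,$$
where $S$ is the expected sum of the contributions of the free rows and clusters. The choices and their contributions are as follows.

- For a free row, take $u_a$ to be Bernoulli with parameter $p_a=p(1+\xi_a/k^2)\in[0,2p]$. Since $D(p_a\|p)\le(p_a-p)^2/(p(1-p))$, the contribution is
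$$\xi_a(p_a-p)-D(p_a\|p)\ge p\xi_a^2/(2k^2).$$
- For a tree or a balanced simple cluster, use the law $\pi\prod_{i\in K}g_i/Y_K$. The contribution is $\ln Y_K+\sum_{a\in V(K)}\xi_a(E u_a-p)$. By Lemma 6, it is zero for a tree and at least $\Lambda^{|K|}/4$ for a balanced set.
- For any other cluster, put $u=0$ on $V(K)$. The contribution is
$$|V(K)|\ln(1-p)+\sum_{i\in K}\ln g_i(0)-p\sum_{a\in V(K)}\xi_a\ge-k^Cp|K|.$$

*2) The sum $S$ is nonnegative.* A row is free with probability at least $1/2$. A given connected set of $N$ columns is a cluster with probability at most $\eta^N$, and at least $\eta^N(1-\eta)^{12k^2N}\ge p^N$. Hence
$$S\ge\frac p{4k^2}\sum_a\xi_a^2+\frac14\sum_{K\text{ balanced}}(p\Lambda)^{|K|}-\sum_{K\text{ unbalanced or complex}}k^{C|K|}p^{|K|+1}.\tag{15}$$

An unbalanced set has $N\ge2$ columns and contains a row with $|\xi_a|\ge\Lambda^N/(24kN)$. For this row, $1\le k^{CN}\xi_a^2$. Assigning the set to that row shows that, for any fixed $C'$,
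$$\sum_{K\text{ unbalanced}}(k^{C'}p)^{|K|}\le\sum_a\xi_a^2\sum_{N\ge2}(k^{C+C'}p)^N=\tilde O(p^2)\sum_a\xi_a^2 .$$
So the first term of (15) covers the losses of the unbalanced sets. It also covers the cost of including these sets in the second term. With $M=\sum_{K\text{ simple}}(p\Lambda)^{|K|}$, we get
$$S\ge\frac M4-\sum_{K\text{ complex}}k^{C|K|}p^{|K|+1}.\tag{16}$$

Let $K$ be complex with $N$ columns. Let $K_0$ be the set of columns on a shortest cycle of $K$, and put $L=|K_0|\le N$. The set $K_0$ is simple. This holds by definition for $L=2$. For $L\ge3$, a chord, or a further row meeting two columns of $K_0$, would give a shorter cycle.

The graph $K$ has more than one cycle, so it contains one of two subgraphs.

- Two vertices joined by three internally disjoint paths. Counting columns on the three resulting cycles gives $3L\le2N+2$.
- Two cycles sharing at most one vertex. Then $2L\le N+1$.

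In both cases $N+1-L\ge(N+1)/3$. At most $k^{CN}$ connected sets of size $N$ contain a given $K_0$, and $\Lambda^{-L}\le k^{C_1N}$. The sum in (16) is therefore at most
$$\sum_{K_0\text{ simple}}(p\Lambda)^{|K_0|}\sum_{N\ge2}\big(k^Cp^{1/3}\big)^{N+1}\le\frac M4 .$$
This proves $S\ge0$.

*3) Restriction to low weight.* Under $\mu$, we have $|u|\le6k|\omega|+X$, where $X$ is the weight on the free rows. The variable $|\omega|$ is dominated by a binomial variable with parameters $(dn,\eta)$, and $X$ by one with parameters $(m,2p)$. Both dominating variables have mean $\tilde O(p)\,n$.

Let $\mathcal A$ be the event $|u|\le\sqrt p\,n/(2k)$. For fixed large $k$, Chebyshev's inequality gives $\mu(\mathcal A^c)=O(1/n)$, uniformly in $H$. By the log-sum inequality,
$$B(H')\le E_\mu\ln(W/\mu)\le\mu(\mathcal A)\ln W(\mathcal A)+\mu(\mathcal A^c)\ln W(\mathcal A^c)+\ln2 .$$
The term $u=0$ gives $W(\mathcal A)\ge1$, and clearly $W(\mathcal A^c)\le2^m$. Hence $B(H')\le\ln W(\mathcal A)+O(1)$, which is (12). □
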